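# A Short Proof of Near-Minimax Multi-Goal Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Tarbouriech et al. (2022). In a reward-free Markov decision process with $S$ states, $A$ actions and a reset action, their algorithm AdaGoal-UCBVI learns an $\varepsilon$-optimal policy for every goal within expected distance $L$. It uses $\widetilde O(L^3SA\varepsilon^{-2}+L^3S^2A\varepsilon^{-1})$ steps, which is nearly minimax optimal for $\varepsilon\le 1/S$. We leave the algorithm and its constants unchanged and slightly improve the logarithmic factor. The proof rests on two observations. First, the error estimate plus a small multiple of the squared distance estimate obeys a linear recursion, so the stopping time is controlled by a harmonic sum. Second, comparing a policy with its own restart shows at once that its goal is reachable and that the policy is near-optimal. Beyond textbook probability and dynamic programming, we cite only the empirical Bernstein inequality for i.i.d. variables.

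## 1 INTRODUCTION

An agent that receives no reward can still learn how to move around its environment. *Multi-goal exploration* (MGE), introduced by Tarbouriech et al. (2022), makes this task precise. The agent must discover which states lie within $L$ expected steps of its starting point, and learn a nearly shortest way to each. The main result of that paper, its Theorem 8, is that AdaGoal-UCBVI solves tabular MGE at a nearly minimax rate.

**The existing analysis.** The original proof has a statistical part and a goal-reaching part. The first adapts the best-policy identification analysis of Ménard et al. (2021). It passes through Kullback–Leibler confidence sets, comparisons of variances, the law of total variance and pseudo-counts. The second converts finite-horizon guarantees into bounds on hitting times. It runs a tail estimate for the optimal policy twice, once for reachability and once for near-optimality. In all, the proof takes thirteen lemmas and draws on ten further results of Ménard et al. (2021).

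**Objective.** We look for:

> *A proof of the same guarantee, for the same algorithm, that can be checked from scratch in a few pages.*

**Contributions.** Our proof consists of five short lemmas. It is simpler in three respects.

- We analyze the potential $U+\lambda\underline V^2$, where $U$ is the error estimate and $\underline V$ the optimistic distance. The square cancels the variance in the bonus exactly as the algorithm computes it. No true variance appears anywhere in the proof.
- We measure progress by one number in $[0,1]$ per episode. These numbers add up to at most $SA$ harmonic sums, so pseudo-counts are not needed.
- We replace the goal-reaching part by a single lemma about the *learned* policy. It does not assume that the goal is reachable, so one application gives both conditions on the output.

### 1.1 Additional Related Work

**Origins of the techniques.** The algorithm and the division of the analysis into four steps are due to Tarbouriech et al. (2022), whose estimates come from Ménard et al. (2021). Our Lemma 6 is the usual induction for optimism and policy certificates (Azar et al., 2017; Zanette and Brunskill, 2019; Dann et al., 2019; Ménard et al., 2021), and we claim no novelty for it.

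The closest antecedent of our potential is the analysis of Lee and Oh (2025). For a different algorithm, they separate variances from counts with a parameter $\lambda$ and absorb true variances into squared values. Telescoping squared values also appears in Zhang et al. (2021) and Chen et al. (2021). What we add is to apply this device to the certificate, under the empirical kernel, where the variance bound is deterministic and has no error term.

The exponential moment argument in Lemma 8 is standard (e.g., Dann et al., 2017). Comparing a randomized procedure with its restarted version is a classical idea (Luby et al., 1993).

**Subsequent work.** Cai et al. (2022) obtain near-optimal multi-goal bounds with another algorithm, for incrementally reachable states. Chen et al. (2023) study the single-goal problem. Yang et al. (2026) adopt the reset model for another goal selection rule. For finite horizons, sharper bounds are now known for one reward (Zamir et al., 2026) and for many (Ridel and Cohen, 2026; Chen and Zhang, 2026). These results concern other algorithms, and we know of no earlier proof of the theorem below besides the original.

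## 2 MULTI-GOAL EXPLORATION

Consider a Markov decision process (MDP) with a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, an unknown kernel $p$ and an initial state $s_0$. Fix a goal space $\mathcal G\subseteq\mathcal S$, a radius $L\ge1$, an accuracy $\varepsilon\in(0,1]$ and a confidence level $\delta\in(0,1)$.

**Definition 1 (Distances).** For a goal $g$ and a trajectory with $s_1=s_0$, let $\omega\triangleq\inf\{i\ge0:s_{i+1}=g\}$. Let $V^\pi(s_0\to g)\triangleq\mathbb E_\pi[\omega]$, and let $V^\star(s_0\to g)$ be its minimum over stationary deterministic policies. Set $\mathcal G_L\triangleq\{g\in\mathcal G:V^\star(s_0\to g)\le L\}$.

**Assumption 2.** A known action $a_{\rm reset}$ leads from every state to $s_0$ with probability one.

**Definition 3 (MGE).** An algorithm is $(\varepsilon,\delta,L,\mathcal G)$-PAC if, with probability at least $1-\delta$, it stops after a polynomially bounded number $\tau$ of steps and returns a set $\mathcal X$ and policies $(\widehat\pi_g)_{g\in\mathcal X}$ such that
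$$\mathcal G_L\subseteq\mathcal X\subseteq\mathcal G_{L+\varepsilon},\qquad V^{\widehat\pi_g}(s_0\to g)\le V^\star(s_0\to g)+\varepsilon\quad\text{for all }g\in\mathcal X.\tag{1}$$

**Remark 1.** As is well known, non-stationary policies cannot beat $V^\star(s_0\to g)$. Indeed, as $m\to\infty$, the optimal values of $\mathbb E[\omega\wedge m]$ from the various starting states increase to a function $v:\mathcal S\to[0,\infty]$. It bounds the expected hitting time of every policy from below, and satisfies $v(s)=1+\min_a\sum_{s'}p(s'|s,a)v(s')$ for $s\ne g$. By induction on $m$, a stationary policy attaining these minima has $\mathbb E[\omega\wedge m]\le v$ for all $m$.

## 3 THE ADAGOAL-UCBVI ALGORITHM

We restate Algorithm 1 and Appendix C.2 of Tarbouriech et al. (2022) in lighter notation. The horizon and thresholds are
$$H\triangleq\Big\lceil5(L+2)\log_2\tfrac{10(L+2)}{\varepsilon}\Big\rceil,$$
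$$\beta^\star(n)\triangleq\log\tfrac{3S^2AH}{\delta}+\log(8e(n+1)),\qquad\beta(n)\triangleq\log\tfrac{3S^2AH}{\delta}+S\log(8e(n+1)).$$
Note that $H\ge24(L+2)\ge72$ and $\beta^\star\le\beta\le S\beta^\star$.

Let $n_k(s,a)$ count the visits to $(s,a)$ during the $H$ policy steps of each episode before episode $k$. When $k$ and $(s,a)$ are fixed, we write $n$ for this count. For $f:\mathcal S\to\mathbb R$, we write $pf$ for the mean of $f$ under $p(\cdot|s,a)$. We write $\widehat pf$ and $\sigma(f)$ for its mean and standard deviation under the empirical law of the $n$ observed successors.

**□ Estimates.** Before each episode and for each goal $g$, the algorithm computes functions $\underline V_h,\overline V_h,U_h:\mathcal S\to[0,H]$ backward in $h$. They vanish when $h=H+1$ or $s=g$. For $s\ne g$ and an action $a$ with $n\ge1$, set
$$x\triangleq\sigma(\underline V_{h+1})\sqrt{\frac{\beta^\star(n)}n},\qquad y\triangleq\frac{H^2\beta(n)}n,\qquad b\triangleq3x+14y+\frac{\widehat p(\overline V_{h+1}-\underline V_{h+1})}H.$$
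With $\operatorname{clip}$ denoting projection onto $[0,H]$, set
$$\begin{aligned}
\underline Q_h(s,a)&\triangleq\operatorname{clip}\big(1+\widehat p\,\underline V_{h+1}-b\big),\\
\overline Q_h(s,a)&\triangleq\operatorname{clip}\big(1+\widehat p\,\overline V_{h+1}+b\big),\\
U_h(s,a)&\triangleq\operatorname{clip}\big(6x+36y+(1+\tfrac3H)\,\widehat p\,U_{h+1}\big).
\end{aligned}$$
If $n=0$, these three quantities are $0$, $H$ and $H$. (In the first episode the original sets $\underline Q=1$ off the goal. This changes no decision, since all actions tie and $L\ge1$.) Finally, choose $\pi_h(s)\in\arg\min_a\underline Q_h(s,a)$ and let
$$\underline V_h(s)\triangleq\min_a\underline Q_h(s,a),\qquad\overline V_h(s)\triangleq\min_a\overline Q_h(s,a),\qquad U_h(s)\triangleq U_h(s,\pi_h(s)).$$
The choice of $\pi_h(g)$ plays no role below. The distance and error estimates of $g$ are $\mathcal D(g)\triangleq\underline V_1(s_0)$ and $\mathcal E(g)\triangleq U_1(s_0)+8\varepsilon/9$.

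**□ Stopping rule.** Let $\mathcal X\triangleq\{g\in\mathcal G:\mathcal D(g)\le L\}$. If $\mathcal E(g)\le\varepsilon$ for all $g\in\mathcal X$, the algorithm stops and returns $\mathcal X$. For each $g\in\mathcal X$, with greedy policy $\pi$, it returns $\widehat\pi_g\triangleq\pi^{|H}$. This policy runs $\pi$ for $H$ steps, resets, and repeats.

**□ Goal selection and policy execution.** Otherwise the algorithm picks $g_k\in\arg\max_{g\in\mathcal X}\mathcal E(g)$ and runs its greedy policy for $H$ steps. It visits pairs $(s^k_h,a^k_h)_{h\le H}$ and then resets.

## 4 SAMPLE COMPLEXITY GUARANTEE

Define
$$B\triangleq10^8H^2SA\Big(\frac1{\varepsilon^2}+\frac S\varepsilon\Big),\qquad\iota\triangleq3\log\frac B\delta,\qquad K\triangleq\lceil B\iota^2\rceil.$$

**Theorem 4.** *Under Assumption 2, AdaGoal-UCBVI is $(\varepsilon,\delta,L,\mathcal G)$-PAC for MGE. With probability at least $1-\delta$, its output satisfies (1) and*
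$$\tau\le(H+1)B\iota^2=O\bigg(\Big(\frac{L^3SA}{\varepsilon^2}+\frac{L^3S^2A}{\varepsilon}\Big)\log^3\frac{2L}\varepsilon\,\log^2\frac{2LSA}{\varepsilon\delta}\bigg).$$
*In particular, $\tau=\widetilde O(L^3SA\varepsilon^{-2})$ for $\varepsilon\in(0,1/S]$.*

**Comparison with the existing bound.** Taking $\mathcal G=\mathcal S$ gives Theorem 8 of Tarbouriech et al. (2022). It also gives their detailed bound for all $\varepsilon\in(0,1]$ (their Lemma 23), with the last logarithm squared instead of cubed. We have not optimized the constant.

## 5 ANALYSIS OVERVIEW

We state the five lemmas and deduce the theorem. Appendix A proves the lemmas in full.

For a fixed goal, let $V_h^\pi$ and $V_h^\star$ be the value of an $H$-step policy $\pi$ and the optimal value in the truncated problem. They vanish when $h=H+1$ or $s=g$. Otherwise $V_h^\pi(s)=1+pV^\pi_{h+1}$ at the action $\pi_h(s)$, and $V_h^\star(s)=\min_a(1+pV^\star_{h+1})$. Thus
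$$0\le V_h^\star\le V_h^\pi\le H-h+1,\qquad V_1^\pi(s_0)=\mathbb E_\pi[\omega\wedge H],\qquad V_1^\star(s_0)\le V^\star(s_0\to g).$$

▷ ***Key step ①: Validity of the estimates.*** We express both confidence widths in terms of the empirical law, as the algorithm does.

**Lemma 5.** *There is an event $\mathcal U$ of probability at least $1-\delta/2$ on which, for every episode, goal, step $h\le H$ and pair with $n\ge1$,*
$$|(\widehat p-p)V^\star_{h+1}|\le2\sigma(V^\star_{h+1})\sqrt{\beta^\star(n)/n}+y,\tag{2}$$
$$|(\widehat p-p)f|\le\widehat pf/H+2y\qquad\text{for all }f\in[0,H]^{\mathcal S}.\tag{3}$$

**Lemma 6.** *On $\mathcal U$, for every episode, goal and step, the estimates and the greedy policy $\pi$ satisfy*
$$\underline V_h\le\overline V_h\le\underline V_h+U_h,\qquad\underline V_h\le V_h^\star\le V_h^\pi\le\underline V_h+U_h.$$

▷ ***Key step ②: Every episode makes progress.*** Define the progress of episode $k$ as
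$$X_k\triangleq\sum_{h=1}^H\frac1{n_k(s_h^k,a_h^k)+H}\in[0,1],$$
with $X_k\triangleq0$ if that episode is not played. Let $\mathbb E_k$ denote expectation given the history before episode $k$, and set $c\triangleq2\cdot10^4H^2(\varepsilon^{-1}+S)\,\iota$. The potential $U+\lambda\underline V^2$ shows that a large error estimate forces progress.

**Lemma 7.** *On $\mathcal U$, if episode $k\le K$ is played, then $\mathbb E_kX_k\ge\varepsilon/(2000c)$.*

▷ ***Key step ③: Total progress is limited.***

**Lemma 8.** *With probability at least $1-\delta/2$, we have $\sum_{k\le K}\mathbb E_kX_k\le2SA\iota$.*

▷ ***Key step ④: From truncated values to hitting times.*** A nearly optimal policy gains little by starting over. This forces its probability of missing the goal to be small.

**Lemma 9.** *Let $\eta\triangleq\varepsilon/9$. If a goal $g$ and an $H$-step policy $\pi$ satisfy $V_1^\pi(s_0)\le\min\{V_1^\star(s_0),L\}+\eta$, then*
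$$V^{\pi^{|H}}(s_0\to g)\le V_1^\pi(s_0)+\eta.$$

**Proof of Theorem 4.** The events of Lemmas 5 and 8 hold together with probability at least $1-\delta$. We work on their intersection. If $K$ episodes were played, Lemmas 7 and 8 would give
$$K\le4000\,c\,SA\iota/\varepsilon=0.8\,B\iota^2<K.$$
So the algorithm stops after at most $K-1\le B\iota^2$ episodes, each of $H+1$ steps.

At that time Lemma 6 gives $\mathcal D(g)\le V_1^\star(s_0)\le V^\star(s_0\to g)$ for every goal. Hence $\mathcal G_L\subseteq\mathcal X$.

Now let $g\in\mathcal X$. The stopping rule gives $U_1(s_0)\le\eta$, so by Lemma 6,
$$V_1^\pi(s_0)\le\mathcal D(g)+\eta\le\min\{V_1^\star(s_0),L\}+\eta.$$
Remark 1 and Lemma 9 yield
$$V^\star(s_0\to g)\le V^{\widehat\pi_g}(s_0\to g)\le\min\{V^\star(s_0\to g),L\}+2\eta.$$
This shows both that $g\in\mathcal G_{L+\varepsilon}$ and that $\widehat\pi_g$ is $\varepsilon$-optimal. ∎

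**Remark 2.** The proof uses the selection rule only through $\mathcal E(g_k)>\varepsilon$. Any rule that picks such a goal has the same guarantee.

# Appendix

## A PROOFS

We use the following inequality (Audibert et al., 2009, Theorem 1). Let $Z_1,\dots,Z_n$ be i.i.d. in $[0,H]$, with empirical mean $\bar Z$ and empirical variance $\widehat\sigma^2=\frac1n\sum_i(Z_i-\bar Z)^2$. For any $z>0$, with probability at least $1-3e^{-z}$,
$$|\bar Z-\mathbb EZ_1|\le\widehat\sigma\sqrt{2z/n}+3Hz/n.\tag{4}$$

We also note that every $f\in[0,H]^{\mathcal S}$ has $\sigma(f)^2\le H\,\widehat pf$. By the AM–GM inequality,
$$2\sigma(f)\sqrt{\beta(n)/n}\le\sigma(f)^2/H^2+y\le\widehat pf/H+y.\tag{5}$$

### A.1 Proof of key step ①

**Proof of Lemma 5.** For each pair $(s,a)$, draw in advance an i.i.d. sequence from $p(\cdot|s,a)$, and let its $j$-th term be the outcome of the $j$-th visit. For each pair and each $n\ge1$, apply (4) to the first $n$ terms:

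- with $z=2\beta^\star(n)$, for the at most $SH$ functions $V^\star_{h+1}$ indexed by a goal and a step;
- with $z=2\beta(n)$, for the $2^S$ functions in $\{0,H\}^{\mathcal S}$.

The total failure probability is at most
$$3SA\sum_{n\ge1}\Big(SHe^{-2\beta^\star(n)}+2^Se^{-2\beta(n)}\Big)\le\sum_{n\ge1}\frac{2\delta}{(8e(n+1))^2}\le\frac\delta2.$$
In both cases $3Hz/n\le y$, as $H\ge6$. The first family therefore gives (2). The second, together with (5), gives (3) at the vertices of the cube $[0,H]^{\mathcal S}$. The map $f\mapsto|(\widehat p-p)f|-\widehat pf/H$ is convex, so (3) holds on the whole cube. ∎

**Proof of Lemma 6.** We use backward induction on $h$. All terms vanish when $h=H+1$ or $s=g$. Fix $s\ne g$ and assume the claims at step $h+1$.

*Lower bounds.* Let $d\triangleq V^\star_{h+1}-\underline V_{h+1}\in[0,H]^{\mathcal S}$, and take an action with $n\ge1$. Since $\sigma(V^\star_{h+1})\le\sigma(\underline V_{h+1})+\sigma(d)$, inequalities (2) and (5) give
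$$|(\widehat p-p)V^\star_{h+1}|\le2x+2y+\widehat pd/H.\tag{6}$$
The induction hypothesis gives $b\ge3x+14y$. Hence
$$1+\widehat p\,\underline V_{h+1}-b=1+\widehat pV^\star_{h+1}-\widehat pd-b\le1+pV^\star_{h+1}\le H.\tag{7}$$
So $\underline Q_h(s,a)\le1+pV^\star_{h+1}$. Also $\underline Q_h(s,a)\le\overline Q_h(s,a)$, because clipping is monotone. Both inequalities are trivial when $n=0$. Minimizing over $a$ gives $\underline V_h\le V_h^\star$ and $\underline V_h\le\overline V_h$.

*Upper bounds.* Take $a=\pi_h(s)$. If $U_h(s)=H$, there is nothing to prove. Otherwise $n\ge1$ and
$$U_h(s)=6x+36y+(1+\tfrac3H)\,\widehat p\,U_{h+1}.$$
By (7), $\underline V_h(s)\ge1+\widehat p\,\underline V_{h+1}-b$. By induction, $b\le3x+14y+\widehat p\,U_{h+1}/H$. Adding (6) to (3) with $f=V^\pi_{h+1}-V^\star_{h+1}$, and using $d+f\le U_{h+1}$, gives
$$(p-\widehat p)V^\pi_{h+1}\le2x+4y+\widehat p\,U_{h+1}/H.$$
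Therefore
$$\begin{aligned}
\overline V_h(s)-\underline V_h(s)&\le\widehat p\,U_{h+1}+2b&&\le6x+28y+(1+\tfrac2H)\,\widehat p\,U_{h+1},\\
V_h^\pi(s)-\underline V_h(s)&\le\widehat p\,U_{h+1}+(p-\widehat p)V^\pi_{h+1}+b&&\le5x+18y+(1+\tfrac2H)\,\widehat p\,U_{h+1}.
\end{aligned}$$
Both right-hand sides are at most $U_h(s)$. ∎

### A.2 Proof of key step ②

Since $B/\delta\ge10^8$, we have $K\le10B\log^2(B/\delta)\le B^2/\delta$. Thus, for all $n\le KH$,
$$\beta^\star(n)\le\log\frac{48eS^2AH^2K}\delta\le\log\frac{BK}\delta\le\iota,\qquad\beta(n)\le S\iota.\tag{8}$$

**Proof of Lemma 7.** Consider the estimates for the goal $g=g_k$, and define
$$\lambda\triangleq\frac\varepsilon{2000H^2},\qquad\gamma\triangleq\frac{H+3}{H-1},\qquad\Phi_h\triangleq U_h+\lambda\underline V_h^2\in[0,2H]^{\mathcal S}.$$
We claim that for every $h\le H$ and every state $s$, at the action $a=\pi_h(s)$,
$$\Phi_h(s)\le2\lambda H+\frac{2c}{n+H}+\gamma\,p\Phi_{h+1}.\tag{9}$$
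If $s=g$, the left-hand side is zero. If $n<H$, then $2c/(n+H)\ge c/H\ge2H$. So assume that $s\ne g$ and $n\ge H$.

Because $b\ge0$, we have $\underline V_h(s)\le1+\widehat p\,\underline V_{h+1}$. Both $\underline V_h(s)$ and $\widehat p\,\underline V_{h+1}$ lie in $[0,H]$, so $\underline V_h(s)^2-(\widehat p\,\underline V_{h+1})^2\le2H$. Equivalently,
$$\sigma(\underline V_{h+1})^2+\underline V_h(s)^2\le\widehat p\big(\underline V_{h+1}^2\big)+2H.\tag{10}$$
By AM–GM, $6x\le\lambda\sigma(\underline V_{h+1})^2+9\beta^\star(n)/(\lambda n)$. Insert this in the definition of $U_h(s)$ and add $\lambda$ times (10). The variance cancels, leaving
$$\Phi_h(s)\le2\lambda H+\frac{9\beta^\star(n)}{\lambda n}+36y+(1+\tfrac3H)\,\widehat p\,\Phi_{h+1}.$$
Applying (3) to $\Phi_{h+1}/2$ gives $(1-\frac1H)\,\widehat p\,\Phi_{h+1}\le p\Phi_{h+1}+4y$. As $\gamma\le5/4$, the last term above is at most $\gamma\,p\Phi_{h+1}+5y$. Finally, (8) and $n\ge H$ give
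$$\frac{9\beta^\star(n)}{\lambda n}+41y\le\frac{H^2\iota\,(18000/\varepsilon+41S)}n\le\frac cn\le\frac{2c}{n+H}.$$
This proves (9).

Inequality (9) involves only the true kernel and quantities fixed before episode $k$. We can therefore iterate it along the law of that episode, with no conditioning on $\mathcal U$. Using $\Phi_{H+1}=0$ and $\gamma^{H-1}\le e^4<55$, we get
$$U_1(s_0)\le\Phi_1(s_0)\le110\big(\lambda H^2+c\,\mathbb E_kX_k\big).$$
The episode is played only if $U_1(s_0)>\varepsilon/9$. Hence $c\,\mathbb E_kX_k\ge\varepsilon/990-\varepsilon/2000\ge\varepsilon/2000$. ∎

### A.3 Proof of key step ③

**Proof of Lemma 8.** If the $j$-th visit to $(s,a)$ occurs in episode $k$, then $j\le n_k(s,a)+H$. So that visit contributes at most $1/j$ to $X_k$, and on every trajectory
$$\sum_{k\le K}X_k\le SA\sum_{j\le KH}\frac1j\le SA\log(eKH).$$
Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. By the tower rule, $\exp\big(\sum_{k\le K}(\frac12\mathbb E_kX_k-X_k)\big)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$,
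$$\sum_{k\le K}\mathbb E_kX_k\le2\sum_{k\le K}X_k+2\log\frac2\delta\le2SA\log\frac{2eKH}\delta\le2SA\,\beta^\star(KH).$$
We conclude by (8). ∎

### A.4 Proof of key step ④

**Proof of Lemma 9.** Write
$$u\triangleq V_1^\pi(s_0),\qquad M\triangleq L+2\ge1+u,\qquad q_t\triangleq\mathbb P_\pi(\omega>t),\qquad R_t\triangleq\sum_{i=t}^{H-1}q_i.$$
Then $R_0=u$ and $\mathbb E_\pi[\omega\wedge t]=u-R_t$.

For $0\le t<H$, consider the $H$-step policy that follows $\pi$ for $t$ steps, resets, and then follows $\pi$ from its beginning. Its truncated value is at most $u-R_t+q_t(1+u)$. It is also at least $V_1^\star(s_0)\ge u-\eta$. Hence $R_t-\eta\le Mq_t$, and so
$$R_{t+1}-\eta=R_t-\eta-q_t\le(1-1/M)(R_t-\eta).$$
Since $R_0-\eta\le L$, it follows that $R_t\le\eta+Le^{-t/M}$.

Take $t=\lfloor H/2\rfloor$, so that $t\ge H/3\ge M\log(10M/\varepsilon)$. Then $R_t\le\eta+\varepsilon/10\le2\eta$. The sequence $(q_i)$ is non-increasing, so $R_t\ge(H-t)q_H\ge12Mq_H$. Thus $q_H\le\eta/(6M)$.

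A cycle of $\pi^{|H}$ has expected cost $u+q_H$, counting the reset, and misses the goal with probability $q_H$. Summing the geometric series,
$$V^{\pi^{|H}}(s_0\to g)=\frac{u+q_H}{1-q_H}=u+\frac{q_H(1+u)}{1-q_H}\le u+2Mq_H\le u+\eta.\qquad∎$$
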